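\documentclass[12pt, reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\setlist[enumerate]{label={\rm (\roman*)}}

\title[Rank-one representations of cones]{Rank-one representations of cones and coalitional subjective expected utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Omega$ be a finite set of states and $Z$ a separable metric space of prizes. We show that a reflexive relation on Anscombe--Aumann acts satisfies independence and state independence (Savage's P3, with objectively randomized events) if and only if there is a family $\K$ of sets of prior--utility pairs, all priors having the same support, such that $f$ is weakly preferred to $g$ exactly when
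$$
\forall K\in\K,\ \exists(\pi,u)\in K,\quad \sum\nolimits_\omega\pi(\omega)\mathbf{E}_{f(\omega)}[u]\ge\sum\nolimits_\omega\pi(\omega)\mathbf{E}_{g(\omega)}[u].
$$
Then, we determine the effect of adding completeness, transitivity and, for compact $Z$, continuity, alone or in combination. In particular, under transitivity and continuity, sets with at most $|\Omega|$ pairs suffice (three if $|\Omega|=2$), and this bound is optimal.

This answers, for the above form of state independence, an open question of Hara, Ok, and Riella [Econometrica \textbf{87} (2019), 933--980]. The proofs rest on a characterization of the cones represented by rank-one functionals, and on a version of Fillmore's theorem in which the basis lies in a prescribed open cone.
\end{abstract}
\maketitle

\section{Introduction}

Preferences which satisfy the independence axiom are described by cones, and their representation theorems are theorems on the separation of cones. This point of view goes back to Aumann \cite{Aumann}. Closed convex cones lead to the expected multi-utility theorem of Dubra, Maccheroni, and Ok \cite{DMO}. Hara, Ok, and Riella \cite{HOR} found that, for lotteries, a representation survives even without transitivity and continuity. Leonetti and Principi \cite{LP} isolated the underlying fact: every cone containing $0$ in a locally convex Hausdorff space has the form
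\begin{equation}\label{eq:LP}
\{x:\ \forall K\in\K,\ \exists w\in K,\ \langle x,w\rangle\ge0\}
\end{equation}
for a family $\K$ of sets of continuous linear functionals.

Under uncertainty, \eqref{eq:LP} leaves the main question open. A linear functional on acts is a state-dependent expected utility, whereas the point of the Anscombe--Aumann theorem \cite{AA} is that it factors into a prior and a utility. Such functionals have rank one. They do not form a convex set, so separation does not produce them. The problem \cite[OP4]{HOR}, quoted in \cite[Section 4]{LP}, asks for the structure of affine, monotonic and state independent preferences over acts on a finite state space when continuity, completeness or transitivity fails. The partial answer in \cite[Corollary 4.4]{LP} uses state-dependent utilities.

Our first main result, Theorem \ref{thm:main}, characterizes the cones for which all the functionals in \eqref{eq:LP} can be chosen of rank one. For finitely many states and a separable metric prize space, it shows that reflexivity, independence and state independence are equivalent to a representation by coalitions of subjective expected utility maximizers who agree on the null states. Here state independence means that the ranking of two lotteries is unchanged when they are paid only on a nonnull event, which may depend on an objective randomization. The second main result, Theorem \ref{thm:split}, splits a functional which is negative at a given vector into a few rank-one functionals which are all negative there. The only obstructions occur at bets, that is, at comparisons of two lotteries on a randomized event.

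In Section \ref{sec:additional} we use these results to represent state independent cones $C$ in a power $X=V^n$ of a locally convex space which, in addition:
\begin{enumerate}
\item satisfy $C\cup(-C)=X$, by coalitions which meet pairwise (Theorem \ref{thm:complete});
\item are closed, by compact coalitions with finitely many priors (Theorem \ref{thm:closed});
\item have both properties, if $X\setminus C$ is Lindel\"of (Theorem \ref{thm:both});
\item are convex, by a filter of committees with at most $n+1$ members (Theorem \ref{thm:convex});
\item are closed and convex, by committees with at most $n$ members, or three if $n=2$, a bound which is optimal (Theorem \ref{thm:committees} and Proposition \ref{prop:sharp}).
\end{enumerate}

The last item bears on a much studied case. Seidenfeld, Schervish, and Kadane \cite{SSK} and Nau \cite{Nau} showed that the Anscombe--Aumann axioms without completeness do not yield a representation by unanimity over a set of prior--utility pairs. Representations of that kind, or special cases of them, have been obtained from other axioms in \cite{GK,Nau,OOR,Riella}. We keep the usual axiom and let small committees take the place of single pairs. Coalitions of priors with a single utility function appear in the work of Lehrer and Teper \cite{LT}.

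Section \ref{sec:appl} contains the applications. Theorems \ref{thm:AA} and \ref{thm:AAtransitive} give our answer to \cite[OP4]{HOR}; as in \cite{DMO}, the statements on continuity assume a compact prize space. The randomization in the state independence axiom cannot be omitted in general (Remark \ref{rmk:monotone}), but it can be for continuous preorders with best and worst prizes (Corollary \ref{cor:P3}). Lastly, we extend the basic representation to simple acts on arbitrary state spaces, with or without lotteries.

\section{Main Results}\label{sec:main}

Throughout, $V$ is a real locally convex Hausdorff space with topological dual $V'$, and $\R_+:=[0,\infty)$. A \emph{cone} is a nonempty set closed under multiplication by positive scalars; it need not be convex. As in \cite{LP}, a cone is \emph{pointed} if it contains $0$. For a real function $a$ and a vector $v$, we write $a\otimes v$ for the map $\pi\mapsto a(\pi)v$.

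Let $P$ be a nonempty convex subset of a vector space, and let $X$ be a vector space of affine maps $P\to V$. A \emph{pair} is an element $(\pi,u)$ of $P\times V'$. It \emph{accepts} $x\in X$ if $u(x(\pi))\ge0$, and \emph{rejects} $x$ otherwise. A \emph{coalition} is a nonempty set of pairs. It accepts $x$ if at least one of its members does, and rejects $x$ otherwise.

\begin{defi}
A cone $C\subseteq X$ is \emph{represented} by a nonempty family $\K$ of coalitions if $C$ is the set of vectors accepted by every $K\in\K$. It is \emph{hereditary} if
$$
a\otimes v\in C\ \implies\ b\otimes v\in C
$$
whenever $v\in V$ and $a,b:P\to\R_+$ are affine, $b\otimes v\in X$, and $\{b>0\}\subseteq\{a>0\}$.
\end{defi}

The whole space is represented by any single coalition $\{(\pi,0)\}$, so we assume $C\ne X$ when constructing families of coalitions.

\begin{thm}\label{thm:main}
A cone $C\subseteq X$ is represented by a family of coalitions if and only if it is pointed and hereditary.
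\end{thm}

The proof uses a signed version of a familiar fact on locally linearly dependent operators, cf. \cite{BS}.

\begin{lem}\label{lem:local}
Let $x,y:P\to V$ be affine, with $x\ne0$. Suppose that $y(\pi)\in\R_+x(\pi)$ whenever $x(\pi)\ne0$. Then either $y=\lambda x$ for some $\lambda\ge0$, or $x=b\otimes v$ and $y=a\otimes v$ for some $v\in V$ and some affine $a,b:P\to\R_+$.
\end{lem}
\begin{proof}
Write $y(\pi)=\lambda(\pi)x(\pi)$ on $Q:=\{x\ne0\}$. A segment in $P$ which meets $Q$ has at most one point outside $Q$. Hence affine identities and weak affine inequalities which hold on $Q$ hold on $P$.

If $x(\pi)$ and $x(\pi')$ are linearly independent, evaluation at the midpoint of $\pi$ and $\pi'$ gives $\lambda(\pi)=\lambda(\pi')$. If two such values exist, then every nonzero value of $x$ is independent of one of them, so $\lambda$ is constant.

Otherwise $x=b\otimes v$ and $y=a\otimes v$, with $v\ne0$ and $ab\ge0$. If $b(\pi)>0>b(\pi')$, then $a$ vanishes at the zero of $b$ on the segment $[\pi,\pi']$, so $\lambda(\pi)=\lambda(\pi')$. Thus $\lambda$ is constant if $b$ takes both signs. In the remaining case we may assume $b\ge0$, and then $a\ge0$.
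\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textsc{Only If part.} Every pair accepts $0$. Let $a,b$ be as in the definition. If $(\pi,u)$ accepts $a\otimes v$, then $a(\pi)=0$ or $u(v)\ge0$. In both cases it accepts $b\otimes v$.

\medskip
\textsc{If part.} For $x\notin C$, let $K_x$ be the set of all pairs which reject $x$. It is nonempty because $x\ne0$. It is enough to show that $K_x$ accepts each $y\in C$. Suppose not. If $x(\pi)\ne0$, then every $u\in V'$ which is negative at $x(\pi)$ is negative at $y(\pi)$, so $y(\pi)$ is a positive multiple of $x(\pi)$. By Lemma \ref{lem:local}, either $y=\lambda x$ with $\lambda>0$, or $y=a\otimes v$ and $x=b\otimes v$ with $a,b\ge0$ and $\{b>0\}\subseteq\{a>0\}$. Both alternatives give $x\in C$, a contradiction.
\end{proof}

\emph{From here to the end of Section \ref{sec:additional}, we fix $n\ge1$, set $O:=(0,\infty)^n$, and let $P$ be the set of probability vectors in $O$. We take $X:=V^n$, with the product topology, and $Y:=(V')^n$.}

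We regard $x\in X$ as the linear map $\R^n\to V$ given by $x(\pi)=\sum_i\pi_ix_i$, and $w\in Y$ as a linear map $V\to\R^n$. Vectors $a\in\R^n$ act on $\R^n$ by $a(\pi)=\sum_ia_i\pi_i$. The standard basis is $e_1,\dots,e_n$, and $\mathbf1:=\sum_ie_i$. The duality between $X$ and $Y$ is
$$
\langle x,w\rangle=\sum\nolimits_iw_i(x_i)=\tr(wx).
$$
A pair $(\pi,u)$ defines the functional $u\otimes\pi\in Y$, and $\langle x,u\otimes\pi\rangle=u(x(\pi))$. After rescaling, every $u\otimes\pi$ with $\pi\in O$ comes from a pair. A \emph{committee} $K$ is a nonempty finite list of pairs, and $\Sigma K\in Y$ is the sum of their functionals.

A \emph{bet} is a vector $a\otimes v$ with $a\in\R^n_+$. In this setting, a pointed cone $C$ is hereditary if and only if it is \emph{state independent}: for each $v\in V$, it contains either all or none of the bets $a\otimes v$ with $a\in\R_+^n\setminus\{0\}$. For $x\ne0$, define
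$$
B_x:=\begin{cases}\{e_1\otimes v,\dots,e_n\otimes v\}&\text{if $x=a\otimes v$ is a bet,}\\ \{x\}&\text{otherwise.}\end{cases}
$$
In the first case $v$ is unique up to a positive factor, which will not matter. If $C$ is a state independent pointed cone and $x\notin C$, then the convex hull of $B_x$ is compact and disjoint from $C$.

Call an operator on $\R^n$ \emph{$O$-negative} if all its diagonal entries are negative in some basis contained in $O$. If $\pi_1,\dots,\pi_n$ is a basis with dual basis $\varphi_1,\dots,\varphi_n$, then
\begin{equation}\label{eq:diag}
w=\sum\nolimits_i(\varphi_iw)\otimes\pi_i\quad\text{and}\quad\langle x,(\varphi_iw)\otimes\pi_i\rangle=\varphi_i(wx\pi_i).
\end{equation}
Hence, if $wx$ is $O$-negative, then $w$ is the sum of a committee with $n$ members which rejects $x$.

\begin{thm}\label{thm:split}
Let $x\in X$ be nonzero, and let $w\in Y$ be negative on $B_x$. Then $w=\Sigma K$ for a committee $K$ which rejects $x$ and has at most $n+1$ members. If $x$ has rank one, then $wx$ is $O$-negative, so $n$ members suffice.
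\end{thm}

This is analogous to the decomposition of positive semidefinite matrices by Sturm and Zhang \cite{SZ}. Fillmore \cite{Fillmore} proved that a nonscalar matrix is similar to one with any prescribed diagonal having the right trace. His argument removes one basis vector at a time. We do the same, but we have to keep the basis inside $O$. Call an operator $M$ \emph{exceptional} if $M-\lambda I$ has rank at most one for some $\lambda\in\R$.

\begin{lem}\label{lem:rankone}
Let $W$ be an open cone in a real vector space $E$ of dimension $m$. Let $M=\lambda I+\psi\otimes\rho$ be an operator on $E$, with $\psi,\rho\ne0$.
\begin{enumerate}
\item If $\rho\in W\cup(-W)$, there are bases contained in $W$ in which all diagonal entries of $M$ are arbitrarily close to $\tr M/m$. They can be made equal to it if $\psi(\rho)\ne0$.
\item If $\psi(\rho)\ne0$ and $\ker\psi$ meets $W$, then $M$ has constant diagonal in some basis contained in $W$.
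\end{enumerate}
\end{lem}
\begin{proof}
Let $H$ be a hyperplane not containing $\rho$, with $H=\ker\psi$ if $\psi(\rho)\ne0$. Let $h_1,\dots,h_m$ span $H$ and have sum $0$. The vectors $\pi_i:=\rho+h_i$ form a basis in which every coordinate of $\rho$ is $1/m$. So the diagonal entries of $M$ are $(\tr M+\psi(h_i))/m$. They do not change if some $\pi_i$ is replaced by $-\pi_i$.

For (i), take the $h_i$ small. For (ii), pick $\sigma\in W\cap\ker\psi$ and nonzero reals $c_i$ with sum $0$; this is possible unless $m=1$, in which case there is nothing to prove. Replace $h_i$ by $h_i+tc_i\sigma$. These vectors span $H$ for all but finitely many $t$, and for large $t$ each $\pi_i$ lies in $W\cup(-W)$.
\end{proof}

\begin{prop}\label{prop:fillmore}
Let $W$ be an open cone in a real vector space $E$ of finite dimension $m\ge3$. Every nonexceptional operator on $E$ has constant diagonal in some basis contained in $W$.
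\end{prop}
\begin{proof}
Subtracting a scalar, we consider operators $M$ of trace zero and look for a zero diagonal. Suppose that $\pi\in W$ and a functional $\varphi$ satisfy $\varphi(\pi)=1$ and $\varphi(M\pi)=0$, and that $H:=\ker\varphi$ meets $W$. The compression
$$
M_Hh:=Mh-\varphi(Mh)\pi\qquad(h\in H)
$$
has trace zero. If it has zero diagonal in a basis contained in $W\cap H$, then adding $\pi$ gives the required basis for $M$. We also use that a nonzero polynomial cannot vanish on $W$. The first two cases below apply to all operators of trace zero, in any dimension.

\medskip
\textsc{Case (i): $M\rho=\lambda\rho$ for some $\rho\in W$ and $\lambda\ne0$.} We use induction on the dimension, which is at least $2$. Suppose that $M$ induces a scalar $\mu$ on $E/\R\rho$. Then $M=\mu I+\psi\otimes\rho$, and $\psi(\rho)=\lambda-\mu\ne0$ because the trace is zero. So Lemma \ref{lem:rankone}(i) applies. Otherwise, pick $\pi\in W$ such that $\rho,\pi,M\pi$ are independent, and $\varphi$ such that $\varphi(\pi)=1$ and $\varphi(M\pi)=\varphi(\rho)=0$. Then $M_H\rho=\lambda\rho$, and the induction hypothesis applies.

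\medskip
\textsc{Case (ii): $\rho,M\rho,M^2\rho$ are independent for some $\rho$.} We may take $\rho\in W$. For small $t>0$, the vector $\pi:=\rho+tM\rho$ is in $W$, and $\rho,\pi,M\pi$ are independent. Choose $\varphi$ as in Case (i). Then $M_H\rho=-\rho/t$, so Case (i) applies to $M_H$.

\medskip
\textsc{Case (iii): $M^2\rho\in\operatorname{span}\{\rho,M\rho\}$ for all $\rho$.} Pick $\pi\in W$ which is not an eigenvector and is not in the range of $M-\lambda I$ for any real eigenvalue $\lambda$. The plane $L:=\operatorname{span}\{\pi,M\pi\}$ is invariant. If $M$ induced a scalar $\lambda$ on $E/L\ne\{0\}$, then $\lambda$ would be an eigenvalue, and the range of $M-\lambda I$ would be a proper subspace of $L$. Since $M$ is not exceptional, this is impossible. Hence there is $\rho\in W$ such that $\pi,M\pi,\rho,M\rho$ are independent. Choose $\varphi$ taking the values $1,0,0,1$ on them. Then
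$$
M_H\rho=M\rho-\pi\quad\text{and}\quad M_H^2\rho\in-M\pi+\operatorname{span}\{\pi,\rho,M\rho\}.
$$
So Case (ii) applies to $M_H$.
\end{proof}

\begin{lem}\label{lem:two}
Let $n\ge3$, let $\rho,\rho'\in\R^n$ be independent, and let $\psi,\psi'\in\R^n$ be independent. Then $\psi\otimes\rho+t\,\psi'\otimes\rho'$ is exceptional for at most one $t\ne0$.
\end{lem}
\begin{proof}
For $t\ne0$, this operator $A$ has range $L:=\operatorname{span}\{\rho,\rho'\}$. Suppose that $A-\lambda I$ has rank at most one. Then $\lambda\ne0$, so the kernel of $A-\lambda I$ is contained in $L$. Having dimension at least $2$, it equals $L$. Evaluating at $\rho$ and $\rho'$ gives $\psi(\rho)=\lambda=t\psi'(\rho')$, which determines $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:split}]
The operator $M:=wx$ has negative trace. Suppose first that $x=\psi\otimes v$, so that $M=\psi\otimes w(v)$. If $x$ is a bet, with $\psi\in\R^n_+$, then $w(v)\in-O$ and Lemma \ref{lem:rankone}(i) applies. If not, $\ker\psi$ meets $O$ and Lemma \ref{lem:rankone}(ii) applies. Hereafter, $x$ has rank at least two.

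Let $n=2$. Take a basis $\pi_1,\pi_2$ in $O$ and write $w=u_1\otimes\pi_1+u_2\otimes\pi_2$. Since $x(\pi_1)$ and $x(\pi_2)$ are independent, there is $u\in V'$ with $(u_i-u)(x(\pi_i))=\langle x,w\rangle/3$ for $i=1,2$. Each term of
$$
w=(u_1-u)\otimes\pi_1+(u_2-u)\otimes\pi_2+u\otimes(\pi_1+\pi_2)
$$
then has the value $\langle x,w\rangle/3$ at $x$.

Let $n\ge3$. If $M$ is scalar or nonexceptional, it is $O$-negative by Proposition \ref{prop:fillmore}. Otherwise $M=\lambda I+\psi\otimes\rho$ with $\psi,\rho\ne0$. Pick $\pi\in O$ independent of $\rho$ with $x(\pi)\ne0$. Since $x$ has rank at least two, there is $u\in V'$ such that $u(x(\pi))<0$ and $ux$ is independent of $\psi$. By Lemma \ref{lem:two}, for some small $t>0$ the operator $(w-t\,u\otimes\pi)x$ is nonexceptional with negative trace, hence $O$-negative. Apply \eqref{eq:diag} to $w-t\,u\otimes\pi$ and add the member $t\,u\otimes\pi$.
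\end{proof}

\section{Characterizations of state independent cones with additional properties}\label{sec:additional}

We start with completeness. The condition on the coalitions is the one found in \cite[Theorem 3.1]{LP}, but now their common members must have rank one.

\begin{thm}\label{thm:complete}
Let $C\subseteq X$ be a state independent pointed cone. Then $C\cup(-C)=X$ if and only if $C$ is represented by a family of coalitions any two of which intersect.
\end{thm}

\begin{lem}\label{lem:strict}
Let $C$ be a state independent pointed cone, $x\notin C$, and $y\in C\setminus\{0\}$. Then there is $\pi\in P$ such that $x(\pi)\ne0$ and $y(\pi)\notin\R_+x(\pi)$.
\end{lem}
\begin{proof}
Otherwise, by Lemma \ref{lem:local}, either $y$ is a positive multiple of $x$, or $x$ and $y$ are nonzero bets with the same $v$. In both cases $x\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
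\textsc{If part.} If $K$ rejects $x$, then every coalition contains a member of $K$, and this member accepts $-x$.

\medskip
\textsc{Only If part.} Use the coalitions $K_x$ from the proof of Theorem \ref{thm:main}. Given $x,x'\notin C$, apply Lemma \ref{lem:strict} to $y:=-x'$. For the resulting $\pi$, there is $u\in V'$ with $u(x(\pi))<0<u(y(\pi))$. Hence $(\pi,u)\in K_x\cap K_{x'}$.
\end{proof}

Call a coalition \emph{regular} if it is a finite union of sets $\{\pi\}\times U$, where $U\subseteq V'$ is convex, equicontinuous, and $\sigma(V',V)$-compact. The vectors rejected by a regular coalition $K$ form an open convex set $D_K$, since $z\mapsto\max_{u\in U}u(z)$ is continuous and sublinear.

\begin{thm}\label{thm:closed}
Let $C\subseteq X$ be a state independent pointed cone. Then $C$ is closed if and only if it is represented by a family of regular coalitions.
\end{thm}
\begin{proof}
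The \textsc{If} part follows from the previous observation. Conversely, suppose that $C$ is closed and fix $x\notin C$. We construct a regular coalition $K$ such that $x\in D_K\subseteq X\setminus C$.

First we choose its priors. The set $Q:=\{\pi\in P:x(\pi)\ne0\}$ contains a basis $F_0$ of $\R^n$. For $\pi\in Q$, consider the closed cone
$$
N_\pi:=\{y\in X:y(\pi)\in\R_+x(\pi)\}.
$$
The intersection $\bigcap_{\pi\in F_0}N_\pi$ spans a finite-dimensional space. Its unit sphere, for any norm, meets $C$ in a compact set. By Lemma \ref{lem:strict}, no point of this set lies in every $N_\pi$. So there is a finite set $F$, with $F_0\subseteq F\subseteq Q$, such that $C\cap\bigcap_{\pi\in F}N_\pi=\{0\}$.

The map $J:X\to V^F$ given by $Jy:=(y(\pi))_{\pi\in F}$ has a continuous linear left inverse, so $J(C)$ is closed. It is disjoint from the compact set
$$
T:=\Big\{(t_\pi x(\pi))_{\pi\in F}:\ t_\pi\ge0,\ \sum\nolimits_\pi t_\pi=1\Big\}.
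$$
Hence there is a continuous seminorm $p$ on $V$ such that $J(C)$ is disjoint from $T+\{h\in V:p(h)<1\}^F$. Enlarging $p$, we may assume that $p(x(\pi))>1$ for all $\pi\in F$. Define
$$
U_\pi:=\{u\in V':u(x(\pi))=-1,\ |u|\le p\},\qquad K:=\bigcup\nolimits_{\pi\in F}\{\pi\}\times U_\pi.
$$
By the Hahn--Banach and Alaoglu--Bourbaki theorems, each $U_\pi$ is nonempty and $K$ is regular. Clearly $K$ rejects $x$.

Let $D_\pi:=\{t(x(\pi)+h):t>0,\ p(h)<1\}$, an open convex cone. If $z\notin D_\pi$, then some $u\in V'$ is negative on $D_\pi$ and satisfies $u(z)\ge0$. Normalized by $u(x(\pi))=-1$, it belongs to $U_\pi$. Therefore, if $K$ rejects $y$, then $y(\pi)=t_\pi(x(\pi)+h_\pi)$ with $t_\pi>0$ and $p(h_\pi)<1$, for all $\pi\in F$. Dividing $y$ by $\sum_\pi t_\pi$, we see from the choice of $p$ that $y\notin C$.
\end{proof}

The two properties of the coalitions can be obtained simultaneously.

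\begin{thm}\label{thm:both}
Let $C\subseteq X$ be a state independent pointed cone such that $X\setminus C$ is Lindel\"of. Then $C$ is closed and $C\cup(-C)=X$ if and only if $C$ is represented by a family of regular coalitions any two of which intersect.
\end{thm}
\begin{proof}
Only necessity needs a proof. By Theorem \ref{thm:closed} and the Lindel\"of property, there are regular coalitions $K_1,K_2,\dots$ such that the sets $D_j:=D_{K_j}$ are nonempty and have union $X\setminus C$.

We claim that, for each $x\notin C$ and each $i$, some member $k_{i,x}$ of $K_i$ rejects $x$. Otherwise, taking $d\in D_i$, we would have $-x+td\in D_i$ for all $t>0$. But $-(X\setminus C)$ is an open subset of $C$ containing $-x$, so $-x+td\in C$ for small $t$. This is a contradiction.

For $j\ge1$ and $x\in D_j$, set $K_{j,x}:=K_j\cup\{k_{i,x}:i<j\}$. This regular coalition rejects $x$ and accepts every element of $C$. So these coalitions represent $C$. If $i\le j$, then $K_{i,x'}$ and $K_{j,x}$ share a member of $K_i$.
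\end{proof}

We turn to convexity. A committee $K$ can judge $x$ in two ways: by the sign of $\langle x,\Sigma K\rangle$, or by asking whether some member accepts $x$. The first rule leads to convex cones, and the second to state independent ones. We show that the two can be made to agree. Filters serve here, as ultrapowers do in \cite{Herzberg}, to dispense with continuity. Given a proper filter, ``almost all'' means ``all elements of some set in the filter.''

\begin{thm}\label{thm:convex}
Let $C\subseteq X$ be a pointed cone. The following are equivalent:
\begin{enumerate}
\item $C$ is convex and state independent;
\item there is a proper filter $\mathfrak F$ on the set of committees with at most $n+1$ members such that, for all $x\in X$,
\begin{equation}\label{eq:double}
\begin{split}
x\in C&\iff\langle x,\Sigma K\rangle\ge0\text{ for almost all }K\\
&\iff K\text{ accepts $x$ for almost all }K.
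\end{split}
\end{equation}
\end{enumerate}
In this case, $C\cup(-C)=X$ if and only if $\mathfrak F$ can be chosen so that its image under $\Sigma$ is an ultrafilter on $Y$.
\end{thm}
\begin{proof}
(ii) $\implies$ (i). The first equivalence gives convexity. The second gives state independence, since $(\pi,u)$ accepts $a\otimes v$, for $a\in\R^n_+\setminus\{0\}$, if and only if $u(v)\ge0$.

\medskip
(i) $\implies$ (ii). For finite $F\subseteq C$, let $H_F$ be the set of committees $K$, with at most $n+1$ members, such that $\Sigma K$ is nonnegative on $F$. These sets contain the committees $\{(\pi,0)\}$ and generate a proper filter $\mathfrak F$. If $x\in C$, both conditions on the right of \eqref{eq:double} hold on $H_{\{x\}}$.

Let $x\notin C$, and let $F\subseteq C$ be finite. The pointed convex cone generated by $F$ is closed and disjoint from the convex hull of $B_x$. So some $w\in Y$ is nonnegative on $F$ and negative on $B_x$. By Theorem \ref{thm:split}, $H_F$ contains a committee which rejects $x$. Hence both conditions fail.

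\medskip
If the image of $\mathfrak F$ is an ultrafilter, then $x\in C$ or $-x\in C$ for every $x$. Conversely, suppose that $C\cup(-C)=X$. Then $X\setminus C$ is convex. Separating as above, we see that the sets
$$
\{w:\langle y,w\rangle\ge0\}\quad(y\in C),\qquad\{w:\langle x,w\rangle<0\}\quad(x\notin C)
$$
have the finite intersection property. Let $\mathfrak U$ be an ultrafilter on $Y$ containing them. Since $\Sigma$ is onto by \eqref{eq:diag}, the sets $\Sigma^{-1}(A)$, for $A\in\mathfrak U$, generate a proper filter with image $\mathfrak U$. For $x\in C$, both conditions in \eqref{eq:double} hold. For $x\notin C$, every $A\in\mathfrak U$ contains some $w$ which is negative on $B_x$, so both fail by Theorem \ref{thm:split}.
\end{proof}

For closed convex cones no filter is needed, and we can find the exact size of the committees. Set
$$
\kappa(n):=n\ \text{ if }n\ne2,\qquad\kappa(2):=3.
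$$
We write $C':=\{w\in Y:\langle y,w\rangle\ge0\text{ for all }y\in C\}$.

\begin{thm}\label{thm:committees}
Let $C\subseteq X$ be a pointed cone. The following are equivalent:
\begin{enumerate}
\item $C$ is closed, convex, and state independent;
\item there is a nonempty family $\K$ of committees with at most $\kappa(n)$ members which represents $C$ and satisfies
$$
C=\{x\in X:\ \forall K\in\K,\ \langle x,\Sigma K\rangle\ge0\}.
$$
\end{enumerate}
\end{thm}
\begin{proof}
The implication (ii) $\implies$ (i) follows as in Theorem \ref{thm:convex}. Assume (i), and let $\K$ consist of all committees $K$ with at most $\kappa(n)$ members such that $\Sigma K\in C'$. We have to show that each $x\notin C$ is rejected by one of them. By separation, some $w\in C'$ is negative on $B_x$. If $n\le2$, Theorem \ref{thm:split} concludes the proof. So let $n\ge3$. By \eqref{eq:diag}, it is enough to find an $O$-negative element in the convex cone
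$$
\mathscr M:=\{w'x:w'\in C'\}.
$$
Suppose that there is none.

We first record a consequence of state independence. Let $L\subseteq\R^n$ be a linear hyperplane disjoint from $O$, and let $\pi\in\R^n$. Then
\begin{equation}\label{eq:dagger}
M'\pi\in L\text{ for all }M'\in\mathscr M\ \implies\ M'\pi=0\text{ for all }M'\in\mathscr M.
\end{equation}
Indeed, set $v:=x(\pi)$. If one of the bets $\pm\mathbf1\otimes v$ is not in $C$, separation gives $w'\in C'$ with $w'(v)\in O\cup(-O)$, hence $w'(v)\notin L$. Otherwise $\pm e_i\otimes v\in C$ for all $i$, so $w'(v)=0$ for all $w'\in C'$.

The operator $M:=wx$ has negative trace and is not $O$-negative. By Proposition \ref{prop:fillmore} and Lemma \ref{lem:rankone}(i), we have $M=\lambda I+\psi\otimes\rho$ with $\psi,\rho\ne0$ and $\rho\notin O\cup(-O)$. Choose a linear hyperplane $L$ which contains $\rho$ and is disjoint from $O$.

Fix $M'\in\mathscr M$, and $t>0$ such that $M_1:=M+tM'$ has negative trace. By Proposition \ref{prop:fillmore}, $M_1$ and all the operators $M+sM_1$, with $s>0$, are exceptional. Lemma \ref{lem:two} shows that $M_1$, and hence $M'$, belongs to one of the vector spaces
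$$
\mathscr A:=\{\lambda'I+\psi'\otimes\rho:\lambda'\in\R,\ \psi'\in\R^n\},\qquad
\mathscr B:=\{\lambda'I+\psi\otimes\rho':\lambda'\in\R,\ \rho'\in\R^n\}.
$$
Being convex, $\mathscr M$ is contained in one of them. If $\mathscr M\subseteq\mathscr A$, its elements leave $L$ invariant, so they vanish on $L$ by \eqref{eq:dagger}. If $\mathscr M\subseteq\mathscr B$, apply \eqref{eq:dagger} to a nonzero vector of $L\cap\ker\psi$. This gives $\lambda'=0$ for every element of $\mathscr M$, so they all vanish on $\ker\psi$.

In both cases, there is a nonzero functional $\psi_0$ such that every element of $\mathscr M$ vanishes on $\ker\psi_0$. Pick $\pi_0$ with $\psi_0(\pi_0)=1$, and set $\tilde x:=\psi_0\otimes x(\pi_0)$. Then $w'\tilde x=w'x$ for all $w'\in C'$. In particular, $\langle\tilde x,w\rangle<0$, so $\tilde x\notin C$. Choose $w'\in C'$ which is negative on $B_{\tilde x}$. Since $\tilde x$ has rank one, $w'x=w'\tilde x$ is $O$-negative by Theorem \ref{thm:split}. This is a contradiction.
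\end{proof}

\begin{prop}\label{prop:sharp}
For each $n\ge2$, there are $m\ge1$ and a polyhedral cone $C\subseteq(\R^m)^n$ with the following properties. For $a\in\R^n_+\setminus\{0\}$, we have $a\otimes v\in C$ if and only if $v\in\R^m_+$. Moreover, every family of coalitions representing $C$ contains one with at least $\kappa(n)$ members, even if priors with zero entries are allowed.
\end{prop}
\begin{proof}
Suppose that a coalition with $k$ members rejects $x$ and accepts every element of a convex cone $C$. Its members map $C$ to a convex cone in $\R^k$ which is disjoint from the open negative orthant. By separation, some nonnegative combination $w$ of the members satisfies
\begin{equation}\label{eq:comb}
w\in C'\quad\text{and}\quad\langle x,w\rangle<0.
\end{equation}

\textsc{Case $n\ge3$.} Let $m:=n$, $C:=\{y:y(\mathbf1)\in\R^n_+,\ \tr y\ge0\}$, and $x:=\mathbf1\otimes\mathbf1-\frac32I$. The condition on bets holds, and $x\notin C$. By Farkas' lemma, each $w\in C'$ equals $tI+u\otimes\mathbf1$ for some $t\ge0$ and $u\in\R^n_+$. Since $x(\mathbf1)\in\R^n_+$, condition \eqref{eq:comb} forces $t>0$. Then $w$ is invertible, so $k\ge n$.

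\medskip
\textsc{Case $n=2$.} Let $m:=3$ and $\varepsilon:=1/12$. Define $w^0,\dots,w^3:\R^3\to\R^2$ by
\begin{gather*}
w^0(v):=(v_3,(1+\varepsilon)(v_1+v_2)),\\
w^1(v):=v_1(3,1),\qquad w^2(v):=v_2(1,3),\qquad w^3(v):=v_3(1,1).
\end{gather*}
Let $C$ be the cone on which they are all nonnegative. The condition on bets holds. Let $x_1:=(1,-2,1)$ and $x_2:=(-2,1,1)$. The four functionals take the values $-\varepsilon,1,1,2$ at $x$, so $x\notin C$. Up to a positive factor, every $w$ satisfying \eqref{eq:comb} equals $w^0+\sum_{j=1}^3s_jw^j$, with $s_j\ge0$ and $\sum_js_j<\varepsilon$. Set $M:=wx$, so that $\tr M\ge-\varepsilon$.

For a probability vector $\pi$, we have $w^0x\pi=(1,-1-\varepsilon)$, and the entries of $w^jx\pi$, for $j\ge1$, have absolute value at most $6$. Hence $(M\pi)_1\ge\frac12$ and $(M\pi)_2\le-\frac12$. Suppose that $k\le2$. Then $w=u\otimes\pi+u'\otimes\pi'$, where $\pi,\pi'$ are probability vectors, and $d:=u(x(\pi))$ and $u'(x(\pi'))$ are nonpositive. Their sum is $\tr M$, so $|d|\le\varepsilon$. Since $M\pi\in d\pi+\R\pi'$, we obtain
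$$
\tfrac12\le\det(M\pi,\pi')=d\det(\pi,\pi')\le\varepsilon,
$$
a contradiction.
\end{proof}

\section{Applications in Decision Theory}\label{sec:appl}

Let $\Omega$ be a nonempty finite set and $Z$ a separable metric space. Let $\Delta(Z)$ be the set of Borel probability measures on $Z$, with the topology of weak convergence. An \emph{act} is an element of $\mathscr F:=\Delta(Z)^\Omega$, and lotteries are identified with constant acts. A relation $\Rel\subseteq\mathscr F^2$ is \emph{continuous} if it is closed. It is \emph{affine} if it satisfies the independence axiom
$$
(f,g)\in\Rel\iff(\alpha f+(1-\alpha)h,\alpha g+(1-\alpha)h)\in\Rel
$$
for all acts $f,g,h$ and all $\alpha\in(0,1)$. A state $\omega$ is \emph{null} if changing $f(\omega)$ and $g(\omega)$ never affects whether $(f,g)\in\Rel$. For $a:\Omega\to[0,1]$, a lottery $p$, and an act $h$, let $p_ah$ be the act $\omega\mapsto a(\omega)p+(1-a(\omega))h(\omega)$.

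\begin{defi}\label{def:SI}
The relation $\Rel$ is \emph{state independent} if
$$
(p_ah,q_ah)\in\Rel\iff(p,q)\in\Rel
$$
for all lotteries $p,q$, all acts $h$, and all $a:\Omega\to[0,1]$ which are positive at some nonnull state.
\end{defi}

When $a$ is restricted to indicator functions, this is Savage's postulate P3 \cite{Savage}, applied to lotteries. An \emph{agent} is a pair $(\pi,u)\in\Delta(\Omega)\times\mathrm C_b(Z)$, where $\mathrm C_b(Z)$ is the space of bounded continuous functions with the supremum norm. The agent evaluates acts by
$$
U_{\pi,u}(f):=\sum\nolimits_\omega\pi(\omega)\mathbf E_{f(\omega)}[u].
$$

\begin{thm}\label{thm:AA}
A relation $\Rel$ on $\mathscr F$ is reflexive, affine, and state independent if and only if there is a nonempty family $\K$ of nonempty sets of agents, whose priors all have the same support, such that
\begin{equation}\label{eq:rep}
(f,g)\in\Rel\iff\forall K\in\K,\ \exists(\pi,u)\in K,\ \ U_{\pi,u}(f)\ge U_{\pi,u}(g)
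\end{equation}
for all acts $f,g$. Moreover, for such a relation:
\begin{enumerate}
\item $\Rel$ is complete if and only if the sets in $\K$ can be chosen to intersect pairwise;
\item if $Z$ is compact, $\Rel$ is continuous if and only if they can be chosen compact;
\item if $Z$ is compact, $\Rel$ is complete and continuous if and only if they can be chosen with both properties.
\end{enumerate}
\end{thm}
\begin{proof}
\textsc{If part.} A relation given by \eqref{eq:rep} is reflexive and affine. States outside the common support are null. So, if $a$ is positive at a nonnull state, every agent ranks $p_ah,q_ah$ as it ranks $p,q$. Pairwise intersection gives completeness as in Theorem \ref{thm:complete}. If $K$ is compact, then $\max_K(U_{\pi,u}(f)-U_{\pi,u}(g))$ is continuous in $(f,g)$, which gives continuity.

\medskip
\textsc{Only If part.} If all states are null, then $\Rel=\mathscr F^2$ and one agent with $u=0$ suffices. Otherwise, delete the null states and let $n$ be the number of those which remain. Let $V$ be the space of finite signed Borel measures on $Z$ with total mass zero. Fix $z_0\in Z$, and pair $V$ with $V':=\{u\in\mathrm C_b(Z):u(z_0)=0\}$. Every element of $X=V^n$ is a positive multiple of a difference of acts. Consider Aumann's cone
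$$
C:=\{\lambda(f-g):\lambda\ge0,\ (f,g)\in\Rel\}.
$$
It is standard that $(f,g)\in\Rel$ if and only if $f-g\in C$. Indeed, if $f-g=\lambda(f'-g')$ with $\lambda>0$, then $\alpha f+(1-\alpha)g'=\alpha g+(1-\alpha)f'$ for $\alpha:=1/(1+\lambda)$, and we apply independence twice. It follows that $\Rel$ is complete if and only if $C\cup(-C)=X$, and transitive if and only if $C$ is convex. Since $p_ah-q_ah=a\otimes(p-q)$, the cone $C$ is state independent. Theorems \ref{thm:main} and \ref{thm:complete}, with the topology $\sigma(V,V')$, give \eqref{eq:rep} and (i).

Now let $Z$ be compact and $\Rel$ continuous. Then $V$ is the dual of the Banach space $V'$. Give $V$ the topology of uniform convergence on norm-compact subsets of $V'$. Its dual is still $V'$, and regular coalitions are compact in $\Delta(\Omega)\times\mathrm C_b(Z)$. By the Banach--Dieudonn\'e theorem \cite[IV.6.3]{Schaefer}, the resulting topology on $X$ is the finest one which agrees with the weak$^\star$ topology on bounded sets. As in \cite{DMO}, the set
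$$
\{x\in C:\|x_i\|\le2\text{ for all }i\}=\{f-g:(f,g)\in\Rel\}
$$
is weak$^\star$ compact, where $\|\cdot\|$ is the total variation norm. Therefore $C$ is closed. Also, $X$ is a countable union of compact metrizable sets, so $X\setminus C$ is Lindel\"of. Theorems \ref{thm:closed} and \ref{thm:both} give (ii) and (iii).
\end{proof}

For a finite list $K$ of agents, write $U_K:=\sum_{(\pi,u)\in K}U_{\pi,u}$.

\begin{thm}\label{thm:AAtransitive}
Let $\Rel$ be a relation on $\mathscr F$.
\begin{enumerate}
\item $\Rel$ is an affine state independent preorder if and only if there is a proper filter on the nonempty lists of at most $|\Omega|+1$ agents, with priors of a fixed support, such that
\begin{align*}
(f,g)\in\Rel&\iff U_K(f)\ge U_K(g)\text{ for almost all }K\\
&\iff\max_{(\pi,u)\in K}\big(U_{\pi,u}(f)-U_{\pi,u}(g)\big)\ge0\text{ for almost all }K
\end{align*}
for all acts $f,g$. Such a preorder is complete if and only if the filter can be chosen so that its image under $K\mapsto U_K$ is an ultrafilter.
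\item If $Z$ is compact, $\Rel$ is a continuous affine state independent preorder if and only if the same equivalences hold with ``all $K\in\K$'' in place of ``almost all $K$,'' for a nonempty family $\K$ of such lists with at most $\kappa(|\Omega|)$ agents each.
\item For every $\Omega$, there are a finite set $Z$ and a preorder as in {\rm(ii)}, with best and worst prizes, which has no representation \eqref{eq:rep} by sets of fewer than $\kappa(|\Omega|)$ agents.
\end{enumerate}
\end{thm}
\begin{proof}
In (i) and (ii), the first equivalence gives the properties other than state independence, and the second gives state independence. For the converses, apply Theorems \ref{thm:convex} and \ref{thm:committees} to the cone $C$ of the previous proof, noting that $\kappa$ is nondecreasing.

Item (iii) is trivial for one state. Otherwise, take $Z:=\{0,\dots,m\}$ and identify $V$ with $\R^m$ through $v\mapsto(v(\{j,\dots,m\}))_{j=1}^m$. The cone in Proposition \ref{prop:sharp} then defines a preorder which ranks lotteries by first-order stochastic dominance.
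\end{proof}

The one combination not listed above, namely completeness, transitivity and continuity together, is the classical case \cite{AA}. For one state, item (ii) is the theorem of \cite{DMO}, which does not extend to all noncompact prize spaces \cite{Evren}. Note that the agreement of the two rules in Theorem \ref{thm:AAtransitive} is a restriction on the committees: an arbitrary family need not define a transitive relation through \eqref{eq:rep}.

\begin{rmk}\label{rmk:monotone}
The relation $\Rel$ is \emph{monotonic} if $(f,g)\in\Rel$ whenever $(f(\omega),g(\omega))\in\Rel$ for all $\omega$. For the relations in Theorem \ref{thm:AA}, this means that $C_0^n\subseteq C$, where $C_0:=\{v:\mathbf1\otimes v\in C\}$. It is automatic under transitivity. In general, $C\cup C_0^n$ contains the same bets as $C$, so it is again state independent. Thus the monotonic relations in Theorem \ref{thm:AA} are exactly those obtained from an arbitrary representation \eqref{eq:rep}, with common support $S$, by adding the comparisons in which $f(\omega)$ is weakly preferred to $g(\omega)$ for all $\omega\in S$.

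On the other hand, monotonicity and P3 cannot replace Definition \ref{def:SI}. With two states and $v\ne0$, the ray $\R_+((1,2)\otimes v)$ defines a continuous, affine, monotonic preorder satisfying P3. It has no representation \eqref{eq:rep}, because every agent treats $(1,2)\otimes v$ and $(1,1)\otimes v$ alike.
\end{rmk}

In the classical setting with best and worst prizes, P3 is enough. The proof uses an extreme point argument in the spirit of \cite[Theorem 3]{Nau}.

\begin{cor}\label{cor:P3}
Let $Z$ be compact, and let $\Rel$ be a continuous affine preorder on $\mathscr F$ satisfying {\rm P3}. Suppose that there are $z^*,z_*\in Z$ such that $(\delta_{z^*},p)$ and $(p,\delta_{z_*})$ belong to $\Rel$ for all lotteries $p$. Then $\Rel$ is state independent. In particular, it has a representation \eqref{eq:rep} by sets of at most $\kappa(|\Omega|)$ agents.
\end{cor}
\begin{proof}
Delete the null states, and define $C$ and $C_0$ as above. They are closed convex cones. The vector $e:=\delta_{z^*}-\delta_{z_*}$ is an order unit: for each $v\in V$, we have $te\pm v\in C_0$ for some $t>0$. Fix a nonzero $a\in\R^n_+$, with support $E$. By P3 and convexity, $v\in C_0$ implies $a\otimes v\in C$.

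Let $v\notin C_0$. The linear functionals $\varphi$ on $V$ which are nonnegative on $C_0$ and satisfy $\varphi(e)=1$ form a convex set, compact for pointwise convergence. By separation and the Krein--Milman theorem, $\varphi(v)<0$ for one of its extreme points $\varphi$.

Order the subspace $V^E\subseteq X$ by $C\cap V^E$. By P3, the functional $\mathbf1_E\otimes v'\mapsto\varphi(v')$ is positive on the subspace $\mathbf1_E\otimes V$, which contains the order unit $\mathbf1_E\otimes e$ of $V^E$. So it extends to a positive linear functional $(\varphi_i)_{i\in E}$ on $V^E$. Each $\varphi_i$ is nonnegative on $C_0$, and $\sum_i\varphi_i=\varphi$. By extremality, $\varphi_i=\pi_i\varphi$ for a probability vector $\pi$ on $E$. The value of the extension at $a\otimes v$ is $a(\pi)\varphi(v)<0$, so $a\otimes v\notin C$.
\end{proof}

Corollary \ref{cor:P3} applies under the axioms A1--A6 of \cite{Nau} whenever no state is potentially null in the sense of that paper. This includes the example in \cite[Section 5]{Nau}, which no set of prior--utility pairs represents by unanimity.

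Lastly, Theorem \ref{thm:main} needs neither finitely many states nor a common support. Let $\Omega$ be any nonempty set with an algebra of events. Let acts be measurable functions with finitely many values, and let priors be finitely additive probabilities, with integrals replacing sums in $U_{\pi,u}$.

\begin{cor}\label{cor:general}
A relation $\Rel$ on acts with values in $\Delta(Z)$ has a representation \eqref{eq:rep}, with unrestricted priors, if and only if it is reflexive and affine, and
$$
(p_ah,q_ah)\in\Rel\ \implies\ (p_bh,q_bh)\in\Rel
$$
for all $p,q,h$ and all simple measurable $a,b:\Omega\to[0,1]$ with $\{b>0\}\subseteq\{a>0\}$.
\end{cor}
\begin{proof}
Let $P$ be the set of priors, and identify each simple function $x:\Omega\to V$ with the affine map $\pi\mapsto\int x\,\mathrm d\pi$. Since $P$ contains the point masses, the displayed condition says exactly that Aumann's cone is hereditary. Apply Theorem \ref{thm:main}.
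\end{proof}

Without lotteries, the sure-thing principle takes the place of independence. Write $f_Eh$ for the act equal to $f$ on $E$ and to $h$ elsewhere.

\begin{cor}
Let $Z$ be any nonempty set. A relation $\Rel$ on acts with values in $Z$ has a representation \eqref{eq:rep}, with unrestricted priors and utilities $u:Z\to\R$, if and only if it is reflexive and
\begin{align*}
(f_Eh,g_Eh)\in\Rel&\implies(f_Eh',g_Eh')\in\Rel,\\
(z_Eh,z'_Eh)\in\Rel&\implies(z_Bh,z'_Bh)\in\Rel
\end{align*}
for all acts $f,g,h,h'$, all prizes $z,z'$, and all events $B\subseteq E$.
\end{cor}
\begin{proof}
If an agent satisfies the premise of either implication, it satisfies the conclusion, so the conditions are necessary. For sufficiency, let $V$ be the space of finitely supported signed measures on $Z$ of total mass zero, with the topology $\sigma(V,\R^Z)$. Define $P$ and $X$ as in the previous proof, and set
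$$
C_1:=\{\lambda(\delta_f-\delta_g):\lambda\ge0,\ (f,g)\in\Rel\}.
$$
A positive multiple of $\delta_f-\delta_g$ determines the event $\{f\ne g\}$ and the values of $f$ and $g$ on it. By reflexivity and the first implication, $\delta_f-\delta_g\in C_1$ if and only if $(f,g)\in\Rel$.

Enlarge $C_1$ to a hereditary pointed cone $C$ by adding all $b\otimes v\in X$ such that $a\otimes v\in C_1$ for some $a$, where $a,b\ge0$ and $\{b>0\}\subseteq\{a>0\}$. Suppose that a nonzero $\delta_f-\delta_g$ is such a vector. Then it equals $\mathbf1_B\otimes(\delta_z-\delta_{z'})$, and $a\otimes v$ is a positive multiple of $\mathbf1_E\otimes(\delta_z-\delta_{z'})$ for some $E\supseteq B$. By the second implication, $\delta_f-\delta_g$ was already in $C_1$. The conclusion follows by applying Theorem \ref{thm:main} to $C$.
\end{proof}

\end{document}
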